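\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{The power law of critical random matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The growth rate $\lambda$ of a random matrix product $S_n$ fixes only the exponential order of its norm. We determine when the remaining factor is a power of $n$, and we compute the power. The factors are independent copies of an invertible real matrix $A$ of any dimension, with $\E|A|^2<\infty$ and $\E\ln^2|A^{-1}|<\infty$. No irreducibility is assumed. We prove that $|S_n|=\exp(n\lambda)\,n^{\kappa+o(1)}$ in probability, for some $\kappa$, exactly when every irreducible diagonal block of maximal growth rate is $\exp(\lambda)$ times an orthogonal matrix in a fixed basis. The exponent $\kappa$ is the largest weight of a nonzero product of explicit nilpotent ideals. Drift has weight $1$, diffusion has weight $1/2$, and a passage through a slower block of Kesten index $\alpha\le2$ has weight $1/\alpha$. The possible exponents form the set $\{0\}\cup[1/2,\infty)$. The formula is illustrated on the Ising chain in a random field.
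\end{abstract}
\maketitle

\section{INTRODUCTION}

Disordered chains, random recurrences and other linear systems with random coefficients are governed by products $S_n=A_n\cdots A_1$ of independent, identically distributed matrices. By the theorem of Furstenberg and Kesten~\cite{FK60}, $n^{-1}\ln|S_n|$ converges to a growth rate $\lambda$. The next question is the size of $\ln|S_n|-n\lambda$. When $\lambda=0$, it is this term that decides whether the system is stable.

For strongly irreducible products that are not conformal, the term is Gaussian of order $\sqrt n$~\cite{BQ}. Barrientos and Malicet~\cite{BM} recently treated reducible products with a simple top exponent and characterized the vanishing of the variance. Below the scale $\sqrt n$, several separate situations are understood. Bougerol~\cite{Boug} studied the products that remain tight. Unipotent products obey the central limit theorem on nilpotent groups~\cite{CR,BB}, in which diffusion counts with weight $1/2$ and drift with weight $1$. Weights $1/\alpha$ appear on these groups when the steps have heavy tails~\cite{SZ}. Sums along a contracting affine recursion have stable limits even when the coefficients are bounded~\cite{KKS,GGL}, because of Kesten's power tails~\cite{Kes}. Noninteger exponents also occur for the worst product in place of the typical one~\cite{VM}. We know of no earlier result giving the existence or the value of a power-law exponent for general random matrices.

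Bao, Lu and Lan~\cite{BLL} compute $\lambda$ with a sequence of generating functions. They close by observing that in critical cases the growth may follow a power law, and they leave the computation for these cases open. Here we solve this problem for invertible matrices under the moment condition (\ref{eq:mom}) below. We identify the critical cases, prove that the exponent exists, and give a formula for it. The formula contains the weights just recalled. The main difficulty is the lower bound. Drift, diffusion, rotations and rare bursts of the slower blocks are all driven by the same matrices, and we must show that they cannot cancel.

Section~\ref{sec:form} states the results and disposes of the noncritical case. In section~\ref{sec:exp}, an expansion in excursions gives the upper bound. The lower bound is proved in section~\ref{sec:low} by planting prescribed patterns in the product. The Ising chain is treated in section~\ref{sec:isi}, and section~\ref{sec:dis} describes what remains open.

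\section{Formulation and main results}
\label{sec:form}

Let $A,A_1,A_2,\dots$ be independent and identically distributed in $GL_d(\R)$. We write $|\cdot|$ for the Euclidean norm of a vector or a matrix and assume throughout that
\begin{equation}
\E|A|^2<\infty,\qquad \E\ln^2|A^{-1}|<\infty. \label{eq:mom}
\end{equation}
We replace $A$ by $\exp(-\lambda)A$, so that \emph{from now on $\lambda=0$}. Positive constants $c,C$ may change from line to line. A product of subspaces of matrices means the span of the products of their elements.

\subsection{Blocks and their indices}

Let $\Gamma$ be the semigroup generated by the support of the law of $A$. Its Zariski closure $G$ in $GL_d(\R)$ is a group. The Zariski identity component $G^0$ has a finite index $\iota$, and $\Gamma\cap G^0$ is Zariski dense in $G^0$. Put $\cA=\operatorname{span}\Gamma=\operatorname{span}G$.

By Mostow's theorem~\cite{Mos}, $G=L\ltimes U$, where $U\subset G^0$ is the unipotent radical and $L$ acts completely reducibly. The algebra $\cS=\operatorname{span}L$ is semisimple. The elements $l(u-1)$, with $l\in L$ and $u\in U$, span an ideal $\cR$ of $\cA$. It satisfies $\cR^d=0$, since $U$ acts trivially on the composition factors of $\R^d$. Thus $\cA=\cS\oplus\cR$, and the projection $a\mapsto\hat a$ onto $\cS$ is an algebra homomorphism. In a suitable basis, $\cA$ is block triangular with irreducible diagonal blocks, and $\hat a$ is the block diagonal part of $a$.

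A \emph{block} is an $L$-irreducible subspace $V\subset\R^d$. Let $\rho_V(a)=\hat a|_V$, and let $\lambda_V$ be the growth rate of $\rho_V(S_n)$. Then $\max_V\lambda_V=\lambda=0$~\cite{FKi}. We call $V$ \emph{leading} if $\lambda_V=0$. The product is \emph{critical} if, on every leading block, $\rho_V(A)$ almost surely preserves a fixed inner product. Equivalently, $\rho_V(G)$ is bounded for every leading $V$.

For a block that is not leading, put
\[
\Lambda_V(s)=\limsup_{n\to\infty}\frac1n\ln\E|\rho_V(S_n)|^s,\qquad
\alpha_V=\sup\{s>0:\Lambda_V(s)<0\}.
\]
The function $\Lambda_V$ is convex, vanishes at $0$, and is negative for small $s>0$. It is therefore negative on $(0,\alpha_V)$ and positive, possibly infinite, beyond $\alpha_V$. We call $\alpha_V$ the \emph{Kesten index}. Such a block is \emph{heavy} if $\Lambda_V(2)\ge0$, in which case $\alpha_V\le2$.

\subsection{The exponent of a critical product}

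Suppose that the product is critical. Let $\alpha_1<\dots<\alpha_h$ be the distinct indices of the heavy blocks, where $h=0$ is allowed. We use the following central idempotents of $\cS$. The projector $e$ has as its range the sum of the leading blocks. The range of $e_i$ is the sum of the heavy blocks of index at most $\alpha_i$. Put $e_0=0$, $\bar e=1-e$ and $\bar e_i=\bar e-e_i$.

Write $k(a)=e\hat a$ and $K_n=k(S_n)$. The closure $K$ of $k(\Gamma)$ is a compact group with identity $e$, and inverses of its elements are taken in this group. We choose the inner product on $\R^d$ so that $e$ is an orthogonal projector and $K$ acts isometrically on its range. This choice does not affect the growth estimates.

The algebra $\cB=e\cA e$ has the nilpotent ideal $\cN=e\cR e$, and inside it the ideals
\[
0=\cJ_0\subset\cJ_1\subset\dots\subset\cJ_h\subset\cJ_{h+1}=\cN,\qquad
\cJ_i=e\cA e_i\cA e\quad(i\le h).
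\]
Set $\alpha_{h+1}=2$. For $1\le i\le h+1$, let $\pi_i$ be the orthogonal projection of $\cN$ onto $\cJ_i\ominus\cJ_{i-1}$. It commutes with conjugation by $K$.

To an interval of integers $[a,b]$ we attach the \emph{excursion}
\begin{equation}
w_{[a,a]}=K_a^{-1}\big(eA_ae-k(A_a)\big)K_{a-1},\qquad
w_{[a,b]}=K_b^{-1}\,eA_b\bar eA_{b-1}\bar e\cdots\bar eA_ae\,K_{a-1}\quad(a<b). \label{eq:w}
\end{equation}
It belongs to $\cN$. The \emph{drift} is the Haar average
\begin{equation}
D=\int_K k^{-1}\Big(\sum_{i:\,\alpha_i>1}\ \sum_{l\ge1}\E\,\pi_iw_{[1,l]}\Big)k\,dk, \label{eq:D}
\end{equation}
where $1\le i\le h+1$. The series converges exponentially by Lemma~\ref{l:mom} below. Put $\cJ_*=\cB D\cB$ and $\alpha_*=1$.

A \emph{word} is a sequence $u=i_1\dots i_r$ of \emph{letters} from $\{*,1,\dots,h+1\}$. Its \emph{weight} is $\sum_j1/\alpha_{i_j}$, and its ideal is $\cJ_u=\cJ_{i_r}\cdots\cJ_{i_1}$. The empty word has weight $0$ and ideal $\cB$. Since $\cJ_u=0$ when $r\ge d$, we may define
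\begin{equation}
\kappa=\max\Big\{\frac1{\alpha_{i_1}}+\dots+\frac1{\alpha_{i_r}}\ :\ \cJ_{i_r}\cdots\cJ_{i_1}\neq0\Big\}. \label{eq:kappa}
\end{equation}

\begin{theorem}\label{t:main}
Assume (\ref{eq:mom}) and the normalization $\lambda=0$.

(a) If the product is not critical, there is $c>0$ such that $\Pb(\ln|S_n|\ge c\sqrt n)\ge c$ for all large $n$.

(b) If the product is critical, then
\[
\frac{\ln|S_n|}{\ln n}\longrightarrow\kappa
\]
in probability and in every $L^r$, $r<\infty$. Moreover, $\ln|S_nv|/\ln n\to\kappa$ in probability for every vector $v$ that lies in no proper $\Gamma$-invariant subspace.
\end{theorem}

Without heavy blocks the estimate is sharp up to constants, and $\kappa$ can be read from a single matrix.

\begin{theorem}\label{t:light}
Assume (\ref{eq:mom}) and $\lambda=0$. If the product is critical and has no heavy block, then $\ln|S_n|-\kappa\ln n$ is tight and $\E|S_n|^2\asymp n^{2\kappa}$. The matrix $\E(A\otimes A)$ has spectral radius one, and $2\kappa+1$ is the size of its largest Jordan block with an eigenvalue of modulus one.
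\end{theorem}

Formula (\ref{eq:kappa}) also shows a gap for critical products. If $\cN=0$, then $\kappa=0$, and $S_n$ is tight by Eq.~(\ref{eq:ends}) below. If $\cN\ne0$, then $\kappa\ge1/2$. Every value in $[1/2,\infty)$ occurs, as shown in section~\ref{sec:isi}.

\subsection{Noncritical products}

Part (a) is a short consequence of Theorem 1.1 of Benoist and Quint~\cite{BQ}. That theorem concerns steps $g$ with $\E\ln^2\max(|g|,|g^{-1}|)<\infty$ which generate a strongly irreducible semigroup with unbounded image in $PGL$. It states that the logarithm of the norm of the product obeys a central limit theorem with positive variance.

Let $V$ be a leading block with $\rho_V(G)$ unbounded. Let $\tau_j$ be the successive return times of $S_n$ to $G^0$. Their increments are independent, identically distributed, and have exponential tails. Hence $S_{\tau_j}$ is a random product with the required second moment, and its steps generate a Zariski dense subsemigroup of $G^0$.

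By Clifford's theorem, $V$ is a direct sum of $\rho_V(G^0)$-irreducible subspaces. They are strongly irreducible because $G^0$ is connected. On one of them, $V'$, the growth rate is zero. If the image in $PGL(V')$ is unbounded, we use the quoted theorem. Otherwise the steps are similarities of $V'$, and we use the ordinary central limit theorem. The variance is again positive. Indeed, if it vanished, $G^0$ would be bounded on $V'$ and on its translates, and $\rho_V(G)$ would be bounded. In both cases $\Pb(\ln|S_{\tau_j}|\ge\sqrt j)\ge c$ for large $j$.

Take $j=\lceil(n+C\sqrt n)/\E\tau_1\rceil$ with $C$ large. Then $n\le\tau_j\le n+2C\sqrt n$ with probability at least $1-c/2$. On this event,
\[
\ln|S_n|\ge\ln|S_{\tau_j}|-\max_{0\le l\le2C\sqrt n}\ln|A_{n+l}\cdots A_{n+1}|.
\]
The last term is $o(\sqrt n)$ in probability because $\lambda=0$. This proves (a). In the rest of the paper the product is critical.

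\section{Expansion in excursions}
\label{sec:exp}

\subsection{The expansion}

Insert $1=e+\bar e$ between consecutive factors of $eS_ne$, and separate $k(A_a)$ from each factor $eA_ae$. This gives
\begin{equation}
Z_n:=K_n^{-1}eS_ne=e+\sum_{r\ge1}\ \sum_{I_1<\dots<I_r}w_{I_r}\cdots w_{I_1}, \label{eq:Z}
\end{equation}
where the $I_j$ are disjoint subintervals of $[1,n]$ in increasing order.

\begin{lemma}\label{l:mom}
Let $1\le i\le h+1$ and $0<p<\alpha_i$. If $i=h+1$, allow also $p=2$. Then
\[
\E|\bar e_{i-1}A_l\bar e_{i-1}\cdots A_1\bar e_{i-1}|^p+\E|\pi_iw_{[1,l]}|^p\le C\exp(-cl).
\]
\end{lemma}
\begin{pf}
Every block in the range of $\bar e_{i-1}$ has $\Lambda_V(p)<0$, so $\E|\bar e_{i-1}\hat S_l|^p\le C\exp(-cl)$. In the first product write $A_j=\hat A_j+(A_j-\hat A_j)$ and expand. A nonzero term has fewer than $d$ factors from $\cR$, so there are $O(l^d)$ such terms. By independence, each has $p$th moment at most $C\exp(-cl)$.

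Replacing $\bar e$ by $\bar e_{i-1}$ in Eq.~(\ref{eq:w}) changes $w_{[1,l]}$ by an element of $\cJ_{i-1}$, which $\pi_i$ annihilates. The second bound therefore follows from the first.
\end{pf}

We split each excursion into letters, $w_I=\sum_ix_I^i$, where
\[
x_I^*=D\,\mathbf 1_{|I|=1},\qquad x_I^i=\pi_i(w_I-x_I^*)\quad(1\le i\le h+1).
\]
Then Eq.~(\ref{eq:Z}) becomes a finite sum over words,
\begin{equation}
Z_n=\sum_uZ_n^u,\qquad Z_n^{i_1\dots i_r}=\sum_{I_1<\dots<I_r}x^{i_r}_{I_r}\cdots x^{i_1}_{I_1}\in\cJ_{i_1\dots i_r}. \label{eq:words}
\end{equation}
The empty word contributes $e$, and the word made of $j\ge1$ letters $*$ contributes $\binom njD^j$.

Since $D$ commutes with $K$, the matrix $K_{a-1}x^i_{[a,b]}K_{a-1}^{-1}$ is a function of $A_a,\dots,A_b$ alone. Write $\E_t$ for expectation given the matrices up to time $t$. If $\alpha_i>1$, then
\begin{equation}
\E_{a-1}x^i_{[a,a+l-1]}=K_{a-1}^{-1}\bar x_lK_{a-1},\qquad \bar x_l=\E x^i_{[1,l]},\qquad |\bar x_l|\le C\exp(-cl). \label{eq:cond}
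\end{equation}
By Eq.~(\ref{eq:D}), the sum $\bar x=\sum_l\bar x_l$ has Haar average zero.

The operator $\mathcal Ty=\E K_1^{-1}yK_1$ is a contraction of $\cN$. By strict convexity of the norm, its fixed vectors are the $K$-invariant ones. So the range of $1-\mathcal T$ is their orthogonal complement, and $\bar x=\psi-\mathcal T\psi$ for some $\psi\in\cN$. With $\psi_t=K_t^{-1}\psi K_t$ we obtain
\begin{equation}
K_{a-1}^{-1}\bar xK_{a-1}=\psi_{a-1}-\E_{a-1}\psi_a. \label{eq:poisson}
\end{equation}

\subsection{The upper bound}

Put $\|X\|_p=(\E|X|^p)^{1/p}$. Since $\|\cdot\|_p^{\min(p,1)}$ is subadditive, exponentially decreasing bounds can be summed even when $p<1$. We need a standard inequality of Lenglart type~\cite{Len}.

\begin{lemma}\label{l:mart}
Let $0<p\le r\le2$. Let $\xi_1,\dots,\xi_n$ and $0\le V_0\le V_1\le\cdots$ be adapted to a filtration $(\mathcal G_j)$, with $\E(|\xi_j|^r\,|\,\mathcal G_{j-1})\le V_{j-1}^r$. If $r>1$, assume that the $\xi_j$ are martingale differences. Then
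\[
\big\|\max_{j\le n}|\xi_1+\dots+\xi_j|\big\|_p\le Cn^{1/r}\|V_{n-1}\|_p .
\]
\end{lemma}
\begin{pf}
For $p=r\le1$ use subadditivity. For $p=r>1$ use Doob's inequality and the bound $\E|\sum\xi_j|^r\le C\sum\E|\xi_j|^r$ of von Bahr and Esseen~\cite{vBE}. For $p<r$, apply these bounds to $\xi_j\mathbf 1_{V_{j-1}\le t}$. The probability that the maximum exceeds $n^{1/r}t$ is then at most $\Pb(V_{n-1}>t)+Ct^{-r}\E\min(V_{n-1},t)^r$. Integrate against $t^{p-1}dt$.
\end{pf}

For $1\le i\le h$ fix $0<p_i<\alpha_i$, with $p_i>1$ if $\alpha_i>1$. Put $p_{h+1}=2$, $p_*=1$ and $p=\min(p_1,\dots,p_{h+1})$. For a word $u=i_1\dots i_r$ put $s(u)=\sum_j1/p_{i_j}$.

\begin{lemma}\label{l:up}
For every word $u$,
\[
\big\|\max_{m\le n}|Z_m^u|\big\|_p\le Cn^{s(u)},\qquad
\Big\|\sum_{m\le n}|Z_m^u-Z_{m-1}^u|\Big\|_p\le Cn^{s(u)+1/2}.
\]
\end{lemma}
\begin{pf}
The empty word is trivial. Suppose that both bounds hold for $Y_m=Z_m^u$, and put $s=s(u)$. Appending a letter $i$ gives
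\[
Z_m^{ui}=\sum_{[a,b]\subset[1,m]}x^i_{[a,b]}Y_{a-1}.
\]
If $i=*$, the maximum and the variation are both at most $Cn\max_{m\le n}|Y_m|$, which suffices.

Otherwise put $r=p_i$. Group the intervals by their length $l$ and by the residue of $a$ modulo $l$. The intervals in a group are disjoint. By Lemma~\ref{l:mom}, Lemma~\ref{l:mart} can be used in each group, with $V$ equal to $C\exp(-cl)$ times the running maximum of $|Y|$. If $r\le1$, it bounds $\sum|x^i_{[a,b]}||Y_{a-1}|$ by $Cn^{s+1/r}$ in $\|\cdot\|_p$. This gives both assertions.

Let $r>1$. The same sum is now at most $Cn^{s+1}$ in $\|\cdot\|_p$. For $p\le1$ this is Lemma~\ref{l:mart} with exponent $1$, and for $p>1$ it follows from independence and Minkowski's inequality. Since $1\le1/r+1/2$, the bound on the variation holds.

For the maximum, subtract from $x^i_{[a,b]}$ its conditional mean (\ref{eq:cond}). The centered terms contribute $Cn^{s+1/r}$ by Lemma~\ref{l:mart}. The means contribute
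\[
\sum_{a\le m}K_{a-1}^{-1}\bar xK_{a-1}Y_{a-1}+O\big(\max_{a\le n}|Y_a|\big).
\]
By Eq.~(\ref{eq:poisson}), the coefficient of $Y_{a-1}$ is $(\psi_a-\E_{a-1}\psi_a)+(\psi_{a-1}-\psi_a)$. The first part is a bounded martingale difference and contributes $Cn^{s+1/2}$. After summation by parts, the second is controlled by the maximum and the variation of $Y$, and also contributes $Cn^{s+1/2}$. As $1/2\le1/r$, the induction is complete.
\end{pf}

To pass to $S_n$, insert $1=e+\bar e$ at all times $0,\dots,n$. Sort the terms by the first time $a$ and the last time $b$ at which $e$ is chosen. Each resulting term is a product of three independent factors. The norm of the middle one is distributed as $|Z_{b-a}|$. By Lemma~\ref{l:mom} with $i=1$, the outer ones decay exponentially in $a$ and in $n-b$, and the term without $e$ decays exponentially in $n$. Hence
\begin{equation}
\|S_n\|_p\le C\max_{m\le n}\|Z_m\|_p. \label{eq:ends}
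\end{equation}
Only words of weight at most $\kappa$ contribute to Eq.~(\ref{eq:words}). Given $\eta>0$, we take $p_i$ close enough to $\alpha_i$ and find
\begin{equation}
\|S_n\|_p\le Cn^{\kappa+\eta},\qquad\text{and}\qquad \|S_n\|_2\le Cn^\kappa\quad\text{if }h=0. \label{eq:upper}
\end{equation}

\subsection{The diffusive letter}

The next lemma explains why all of $\cN$ has weight at least $1/2$. Its first part uses Gordin's martingale method~\cite{HH}.

\begin{lemma}\label{l:clt}
Let $\Sigma_n=\sum_{I\subset[1,n]}x_I^{h+1}$. Then $\Sigma_n/\sqrt n$ converges in law to a centered Gaussian vector. Its support $\cZ$ is a subspace normalized by $L$, the distance from $\Sigma_n$ to $\cZ$ is bounded in $L^2$, and
\begin{equation}
\cN=\cB\cZ\cB+\cJ_*+\cJ_h+\cN^2. \label{eq:gen}
\end{equation}
\end{lemma}
\begin{pf}
Drop the superscript $h+1$. Extend the independent sequence $A_t$ to $t\in\mathbb Z$, keeping $K_0=e$ and $K_t=k(A_t)K_{t-1}$. Define the $L^2$-convergent sums
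\[
\Phi_t=\psi_t+\sum_{a\le t<b}\E_tx_{[a,b]},\qquad \Delta_t=\sum_{a\le t}x_{[a,t]}+\Phi_t-\Phi_{t-1}.
\]
Equation (\ref{eq:poisson}) gives $\E_{t-1}\Delta_t=0$. Moreover,
\begin{equation}
\sum_{t=1}^n\Delta_t=\sum_{I\cap[1,n]\ne\emptyset}\E_nx_I+\psi_n-\Phi_0, \label{eq:gordin}
\end{equation}
which differs from $\Sigma_n$ by a quantity bounded in $L^2$.

The sequence $K_t\Delta_tK_t^{-1}$ is a stationary, square-integrable function of the $A_s$. By Kakutani's random ergodic theorem~\cite{Kak}, the extension of the shift by $k\mapsto k(A_1)k$ is ergodic for Haar measure on $K$. Thus, for almost every $k$, the averages of $(k^{-1}\Delta_tk)^{\otimes2}$ converge almost surely to the $K$-invariant tensor
\[
Q=\int_K\E\,(k'^{-1}\Delta_1k')^{\otimes2}\,dk'.
\]
Conjugating back gives the same limit for $k=e$. Also $\max_{t\le n}|\Delta_t|/\sqrt n\to0$ in $L^2$, since the $|\Delta_t|$ are identically distributed. These are the hypotheses of the martingale central limit theorem (Theorem 3.2 of~\cite{HH}), so the limit is Gaussian with covariance $Q$. Its support $\cZ$ contains every $\Delta_t$ almost surely. It is normalized by $K$, and hence by $L$, by Zariski density.

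Let $\cM$ be the right side of Eq.~(\ref{eq:gen}), which is an ideal of $\cB$ contained in $\cN$. Modulo $\cM$ we have $\Delta_t\equiv0$ and $x_I\equiv w_I$, and any $\bar e$ inside an excursion may be replaced by $\bar e_h$. The series
\[
\gamma=\sum_{a\le0}\bar e_hA_0\bar e_h\cdots\bar e_hA_aeK_{a-1},\qquad
\beta=\sum_{l\ge1}\E\,K_l^{-1}eA_l\bar e_h\cdots A_1\bar e_h
\]
converge by Lemma~\ref{l:mom}.

Expand $(e+\beta)S_n(e+\gamma)$ as in Eq.~(\ref{eq:Z}). Here $\gamma$ completes the excursions that begin before time $1$, and $\beta$ completes, in conditional mean, those that end after time $n$. The term with no excursion is $K_n$. Terms with two or more excursions lie in $\cN^2$. Therefore
\[
(e+\beta)S_n(e+\gamma)\equiv K_n+K_n\sum_{I\cap[1,n]\ne\emptyset}\E_nx_I \pmod{\cM}.
\]
By Eq.~(\ref{eq:gordin}), the linear map
\[
\mathcal L(y)=(e+\beta)y(e+\gamma)-k(y)+\psi k(y)-k(y)\Phi_0
\]
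sends every $S_n$ into $\cM$ almost surely. This map depends only on $(A_t)_{t\le0}$. Fix a typical value of that sequence. By continuity, $\mathcal L$ sends $\Gamma$ into $\cM$, and so it sends $\cA$ into $\cM$. For $y\in\cN$ we have $\beta y=y\gamma=k(y)=0$, so that $\mathcal L(y)=y$. Hence $\cN\subset\cM$.
\end{pf}

\section{Lower bound based on planted patterns}
\label{sec:low}

The idea is as follows. If the product is small with probability bounded below, it remains small after many local modifications. A linear combination of the modified products isolates a term of weight $\kappa$, and that term is large.

Put $L^0=L\cap G^0$, $\cS^0=\operatorname{span}L^0$, $\cA^0=\operatorname{span}G^0$ and $\cR^0=\cR\cap\cA^0$. The algebra $\cS^0$ is semisimple, $L$ normalizes $\cA^0$, and $\cA$ is spanned by $L\cA^0$.

The idempotents $e,e_i$ belong to the center of $\cS^0$. To see this, suppose that two blocks have an $L^0$-constituent in common. By Clifford's theorem they have the same set of constituents, and so the same annihilator in $\cS^0$. Their norms are then comparable on $L^0$, and hence on $L$. Thus they have the same $\lambda_V$ and $\Lambda_V$. Consequently $e$ and $e_i$ are sums of $L^0$-isotypic projectors, as asserted.

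\subsection{Three lemmas on patterns}

A \emph{pattern} of length $l\ge1$ is an event of positive probability determined by $A_1,\dots,A_l$. Its \emph{product} is $S_l$. For each $g\in\Gamma$ there are patterns whose product lies in $gG^0$ and in any prescribed neighborhood of $g$.

\begin{lemma}[buffers]\label{l:buf}
For each $J$ there are $c>0$ and patterns $B_1,\dots,B_J$, with products in $G^0$, having the following property. Choose a label $j$ uniformly, and let $Y$ be the product sampled conditionally on $B_j$. For every seminorm $\sigma$ on $\cA^0$,
\[
\Pb\Big(\sigma(Y)\ge c\sup_{y\in\cA^0,\,|y|\le1}\sigma(y)\Big)\ge1-d^2/J .
\]
\end{lemma}
\begin{pf}
Let $d_0=\dim\cA^0$. The set $\Gamma\cap G^0$ is dense in the irreducible variety $G^0$, so finitely many proper subspaces of $\cA^0$ cannot cover it. Choose in it, inductively, $g_1,\dots,g_J$ such that any $d_0$ of them are linearly independent. By compactness there is $c>0$ such that every linear form $\varphi$ of norm one satisfies $|\varphi(g_j)|\ge2c$ for all but at most $d_0-1$ labels. Let the product of $B_j$ lie within distance $c$ of $g_j$. By the Hahn--Banach theorem, $\sigma\ge|\varphi|\sup_{|y|\le1}\sigma(y)$ for some such $\varphi$.
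\end{pf}

We call $Y$ a \emph{buffer}. The next lemma produces a burst of a heavy block. Its use of connectors is the familiar quasi-multiplicativity of irreducible families~\cite{Feng}.

\begin{lemma}[jumps]\label{l:jump}
Let $1\le i\le h$ and $s>\alpha_i$. Let $\chi$ be a minimal central idempotent of $\cS^0$ with $\chi e_i=\chi$. There is $C_0$ such that, for every large $T$, some pattern of length at most $C_0\ln T$ and probability at least $T^{-s}$ has a product $X$ satisfying
\[
X\in G^0,\qquad |\chi\hat X|\ge T,\qquad |X|\le T^{C_0}.
\]
\end{lemma}
\begin{pf}
Take a block $V$ with $\chi V\ne0$ and write $\rho=\rho_V$. Then $\alpha_V\le\alpha_i$. For nonzero $x,x'\in\operatorname{End}V$, irreducibility gives $g\in\Gamma$ with $x'\rho(g)x\ne0$. By compactness there are $c_1>0$ and finitely many patterns with bounded products, called connectors, with the following property. For every $x,x'$, all products $g$ of some connector satisfy
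\begin{equation}
|x'\rho(g)x|\ge c_1|x'||x|. \label{eq:conn}
\end{equation}
Let $c_2$ be the smallest probability of a connector divided by the number of connectors.

Fix $s'\in(\alpha_i,s)$. There are $m$ and $t\ge2/c_1$ with
\[
c_2\,\Pb(|\rho(S_m)|\ge t)>(c_1t)^{-s'}.
\]
Otherwise the moments of $|\rho(S_m)|$ of any order in $(\alpha_i,s')$ would be bounded in $m$, although $\Lambda_V$ is positive there. Let $F$ be the pattern $\{|\rho(S_m)|\ge t,\ |S_m|\le C\}$, with $C$ so large that the inequality still holds for $\Pb(F)$.

Start from $x=\rho(\chi)$ and repeat the following step $j$ times. Choose a connector uniformly, and require that it occur, that $F$ follow, and that (\ref{eq:conn}) hold. Here $x$ is the matrix built so far and $x'$ is $\rho$ of the product of $F$. Each step succeeds with conditional probability at least $c_2\Pb(F)$. Some fixed sequence of connectors therefore gives a pattern of probability at least $(c_1t)^{-s'j}$, on which $|\hat X\chi|\ge(c_1t)^j$ and $|X|\le C^j$.

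Restrict to the most likely coset of $X$. Then append one of finitely many fixed patterns, with bounded product and bounded inverse, to return to $G^0$. This costs only constant factors, and now $\hat X$ commutes with $\chi$. Finally take the least $j$ with $(c_1t)^j\ge CT$.
\end{pf}

\begin{lemma}[planting]\label{l:plant}
For each $\delta>0$ there is $C_\delta$ with the following property. Let $F$ be a pattern of length $l$, and let $W$ be a window of $M$ consecutive nonnegative integers, with $M\Pb(F)\ge C_\delta l$. Let $F_t$ be the event that $F$ occurs at the times $t+1,\dots,t+l$. Then
\[
H=\frac{\iota}{M\Pb(F)}\sum_{t\in W}\mathbf 1_{S_t\in G^0}\mathbf 1_{F_t}
\]
satisfies $\Pb(H\ge1/2)\ge1-\delta$.
\end{lemma}
\begin{pf}
The cosets $S_tG^0$ form an irreducible finite Markov chain with uniform stationary law. So $H'=\iota M^{-1}\sum_{t\in W}\mathbf 1_{S_t\in G^0}$ tends to $1$ in probability as $M\to\infty$, uniformly in the position of $W$. The variables $\mathbf 1_{S_t\in G^0}(\mathbf 1_{F_t}-\Pb(F))$ have second moment at most $\Pb(F)$, and they are orthogonal at distances at least $l$. Hence $\E(H-H')^2\le2\iota^2l/(M\Pb(F))$.
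\end{pf}

\subsection{Choice of the leading term}
\label{sec:target}

Let $v$ be either the identity matrix or a vector with $\cA v=\R^d$. Among the words of weight $\kappa$ with $\cJ_u\ne0$, keep those with the fewest letters $*$. Among these, choose a word $u=i_1\dots i_r$ with the fewest letters $h+1$. Let $q$ be the number of letters $*$ in $u$, and $\nu$ the number of letters $h+1$.

By this choice, replacing a factor $\cN$ of $\cJ_u$ that comes from a letter $h+1$ by $\cJ_*$, $\cJ_h$ or $\cN^2$ gives zero. By Eq.~(\ref{eq:gen}), all these factors may therefore be replaced by $\cB\cZ\cB$ without changing $\cJ_u$.

We arrange $N=2r+1$ \emph{slots} in a row. Slot $2j$ carries the letter $i_j$, and the odd slots are blank. Each slot $k$ has a type and a value $\Xi_k$:
\begin{itemize}
\item A blank slot or a slot carrying $*$ is \emph{long}, and $\Xi_k=e\exp(t_kD)$ with a real variable $t_k$.
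\item A slot carrying $h+1$ is \emph{short}, and $\Xi_k=z_k$ with a variable $z_k\in\cZ$.
\item A slot carrying $i\in\{1,\dots,h\}$ is \emph{heavy}, and $\Xi_k=\chi_k$, a minimal central idempotent of $\cS^0$ with $\chi_ke_i=\chi_k$.
\end{itemize}
For $y_1,\dots,y_N\in\cA^0$, let $\cP(t,z)$ be the homogeneous part of degree $q$ in $t$ of
\[
\Xi_Ny_N\cdots\Xi_1y_1v .
\]

We claim that the $\chi_k$ and $y_k$ can be chosen so that $\cP\not\equiv0$. Consider the coefficient of the product of the $q$ variables $t_k$ belonging to the slots that carry $*$. It has $D$ in those slots and $e$ in the blank ones. Since $\cJ_u\cA v\ne0$, this coefficient can be made nonzero if we allow $y_k\in\cA$ and put $e_i$ in the heavy slots. By linearity we may take $y_k\in L\cA^0$. Elements of $L$ commute with $e,e_i,D$ and normalize $\cZ$ and $\cA^0$, so they can be moved to the far left and removed. Decomposing each $e_i$ into minimal central idempotents of $\cS^0$ proves the claim.

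Fix the $\chi_k$. Among the choices with $\cP\not\equiv0$, take one with $y_k\in(\cR^0)^{m_k}$ and $\sum m_k$ maximal, where $(\cR^0)^0=\cA^0$. Then
\begin{equation}
\cP\text{ is unchanged when each }\chi_k\text{ is replaced by }\chi_k+r_k,\quad r_k\in\chi_k\cR^0\chi_k. \label{eq:rigid}
\end{equation}
Indeed, $r_ky_k=\chi_k(r_ky_k)$, and $r_ky_k$ lies in a higher power of $\cR^0$.

Since $\cP$ is homogeneous in $t$, we can finally fix $t_k>0$ with $\sum t_k=1$ such that $\cP(t,\cdot)\not\equiv0$ on $\cZ^\nu$.

\subsection{The planted product}

Fix a small $\eta>0$. If $h>0$, put $\theta_n=n^{-\eta}$. If $h=0$, let $\theta_n\ge n^{-\eta}$ be any sequence tending to zero. For a heavy slot $k$ with letter $i$, put $T_k=n^{(1-3\eta)/(\alpha_i+\eta)}$. Set
\[
\Theta_n=n^q(\theta_nn)^{\nu/2}\prod_{k\ \mathrm{heavy}}T_k .
\]
Then $\Theta_n\ge n^{\kappa-C\eta}$ with $C$ independent of $\eta$. We shall prove that
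\begin{equation}
\Pb(|S_nv|\le\theta_n\Theta_n)\longrightarrow0. \label{eq:lower}
\end{equation}
Suppose instead that this probability is at least $\delta>0$ along a subsequence. From now on $n$ is large and belongs to that subsequence.

\emph{Step 1: the heavy slots.} In a heavy slot $k$ we use $R$ jumps from Lemma~\ref{l:jump}, with $\chi=\chi_k$, $s=\alpha_i+\eta$ and $T=T_k^{1/R}$. Let $X$ be the product of one jump. The algebra $\cS^0\chi_k$ is simple. If $(a_j)$ is a basis of it and $x$ is a nonzero element, the map $(b_j)\mapsto\sum a_jxb_j$ is therefore onto. By compactness there are uniformly bounded $b_j\in\cS^0\chi_k$, depending on $X$, with $\sum a_j\hat Xb_j=T\chi_k$. Thus
\[
\sum_ja_jXb_j=T\chi_k+r',\qquad r'\in\chi_k\cR^0\chi_k,\qquad |r'|\le CT^{C_0}.
\]
Multiply these $R$ expressions. A nonzero term contains fewer than $d$ factors $r'$. If $R$ is fixed large enough, the product is therefore
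\begin{equation}
\widetilde X_k=T_k(\chi_k+r_k),\qquad r_k\in\chi_k\cR^0\chi_k,\qquad |r_k|\le n^{\eta/(2d)}. \label{eq:heavy}
\end{equation}
Put $\delta_1=\delta(2\iota)^{-N}/4$. Choose $J$ in Lemma~\ref{l:buf} so large that
\begin{equation}
2^\nu NRd^2/J<\tfrac12\delta_1^{2^\nu}. \label{eq:J}
\end{equation}

\emph{Step 2: planting.} A \emph{free stretch} is an unconditioned product of copies of $A$. We build a product $S'$ from independent parts. In time order, it starts with a free stretch $X_0$. Then, for each slot, it has a buffer followed by the content of the slot. The content of a long or short slot $k$ is a free stretch $X_k$ of length $n_k$. The content of a heavy slot is $R$ jumps, each sampled conditionally on its pattern, separated by buffers. The number of factors outside the buffers is $n$.

We claim that deterministic lengths can be chosen such that $X_0$ has bounded length, $n_k\sim t_kn$ in the long slots, $n_k\sim\theta_nn$ in the short slots, and
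\begin{equation}
\Pb\big(|S'v|\le C\theta_n\Theta_n,\ \text{and all free stretches except }X_N\text{ lie in }G^0\big)\ge\delta_1. \label{eq:planted}
\end{equation}

First fix the labels of the buffers. The total length is then $n'=n+O(1)$, with $n'\ge n$. For a large constant $C$, the event $\Omega=\{|S_{n'}v|\le C\theta_n\Theta_n\}$ has probability at least $\delta/2$ under the original law.

The free stretches are separated by $N'\le N$ patterns. Each has its product in $G^0$, length $O(\ln n)$ and probability at least $cn^{-1+3\eta}$. For each pattern, let the total length of the free stretches preceding it vary in a window that does not depend on the labels. The first pattern is a single buffer, and for it we take a window $[0,M_0)$ with $M_0$ a large constant. For the others we take windows of size $\lfloor n^{1-2\eta}\rfloor$, placed so that the lengths $n_k$ have the required asymptotics.

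Lemma~\ref{l:plant}, with $\delta/(4N)$ in place of $\delta$, applies to each pattern. The corresponding variables $H_1,\dots,H_{N'}$ satisfy
\[
\E\big[\mathbf 1_\Omega H_1\cdots H_{N'}\big]\ge2^{-N}\delta/4 .
\]
The patterns occupy disjoint time intervals. Hence the left side equals $\iota^{N'}$ times the average over the windows of the probability in Eq.~(\ref{eq:planted}), given the labels. We average over the labels as well, and then select the best lengths. This proves the claim.

\emph{Step 3: resampling.} Take a second, independent copy $X_k'$ of each short stretch. Choosing one of the two copies in each short slot gives $2^\nu$ versions of $S'$. Apply the Cauchy--Schwarz inequality once for each short slot, as in the usual proof of Erd\H{o}s's box theorem~\cite{Erd}. All versions then satisfy the event in Eq.~(\ref{eq:planted}) with probability at least $\delta_1^{2^\nu}$.

In each version, apply Lemma~\ref{l:buf} to the buffers one after another, conditioning on all other parts. The seminorm is obtained by putting a variable in the place of the current buffer, and taking the supremum over the unit ball of $\cA^0$ at the places already treated. There are at most $NR$ buffers. By Eq.~(\ref{eq:J}), the following holds with probability at least $\delta_1^{2^\nu}/2$. In every version, the free stretches other than $X_N$ lie in $G^0$, and $|S'v|$ remains at most $C\theta_n\Theta_n$ when the buffers are replaced by arbitrary elements of the unit ball of $\cA^0$.

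For a free stretch $X$ write $Z(X)=k(X)^{-1}eXe$. If $X\in G^0$, both $e$ and $k(X)^{-1}$ are bounded elements of $\cA^0$. For $X_N$, the factor $k(X_N)^{-1}$ stands at the far left and does not increase the norm. The first buffer can absorb $X_0^{-1}\in\cA^0$.

Put $\widetilde X_k=Z(X_k)$ in the long slots and $\widetilde X_k=Z(X_k)-Z(X_k')$ in the short slots, and use Eq.~(\ref{eq:heavy}) in the heavy slots. By multilinearity in the buffers,
\begin{equation}
\Pi=\widetilde X_Ny_N\cdots\widetilde X_1y_1v\qquad\text{satisfies}\qquad |\Pi|\le C|X_0^{-1}|\,\theta_n\Theta_n \label{eq:small}
\end{equation}
with probability at least $\delta_1^{2^\nu}/2$. Since $X_0$ has bounded length, $|X_0^{-1}|\theta_n\to0$ in probability.

\subsection{Evaluation of the planted product}

We now show that $\Pi/\Theta_n$ has a limit in law that is almost surely nonzero. This contradicts Eq.~(\ref{eq:small}). We write $O_P$ and $o_P$ for orders in probability.

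The free stretches are unconditioned, so section~\ref{sec:exp} applies to them. Expand each of them by Eq.~(\ref{eq:words}). In a short slot, the words containing only $*$, including the empty word, cancel between the two copies. A heavy slot with letter $i$ lies between two long slots, so together with its adjacent $y$'s it contributes an element of $\cJ_i$. Each term of $\Pi$ thus lies in $\cJ_{u'}\cA v$, where $u'$ is the concatenation of the contributions of the slots.

If the weight of $u'$ exceeds $\kappa$, the term vanishes. Among the finitely many words with a nonzero ideal, those of weight less than $\kappa$ have weight at most $\kappa-c_0$ for some $c_0>0$. By Lemma~\ref{l:up} and Eq.~(\ref{eq:heavy}), their terms are $O_P(n^{\kappa-c_0/2+\eta})$. This is $o_P(\Theta_n)$ when $\eta$ is small.

Consider a nonzero term of weight $\kappa$. Every heavy slot supplies its own letter. Every short slot supplies at least one letter other than $*$, and such a letter has weight at least $1/2$. So the letters of $u'$ other than $*$ weigh at least $\kappa-q$, and $u'$ has at most $q$ letters $*$. By the minimality of $q$, equality holds. The long slots therefore supply only letters $*$, and each short slot supplies exactly one other letter, of weight $1/2$. By the minimality of $\nu$, that letter is $h+1$.

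For words in the letters $*$ and $h+1$, Lemma~\ref{l:up} has no loss in the exponent. If a short slot supplies a letter $*$, the term is therefore
\[
O_P\Big(\theta_n\Theta_n\prod_{k\ \mathrm{heavy}}(1+|r_k|)\Big)=o_P(\Theta_n).
\]

In the remaining terms, the long slots supply factors $\binom{n_k}{j_k}eD^{j_k}$ with $\sum j_k=q$. Each short slot supplies the difference of two independent copies of $\Sigma_{n_k}$. Let $z_k^{(n)}$ be the orthogonal projection of this difference on $\cZ$, divided by $\sqrt{\theta_nn}$, and put $t_k^{(n)}=n_k/n$. We replace the differences by their projections, and $\binom{n_k}{j_k}$ by $n_k^{j_k}/j_k!$. By Lemma~\ref{l:clt} the error is $O_P(\Theta_nn^{\eta/2}/\sqrt{\theta_nn})=o_P(\Theta_n)$. Property (\ref{eq:rigid}) then removes the $r_k$, and we obtain
\[
\Pi/\Theta_n=\cP(t^{(n)},z^{(n)})+o_P(1).
\]
Here $t^{(n)}\to t$, and $z^{(n)}$ converges in law to a nondegenerate Gaussian vector $z$ of $\cZ^\nu$. The polynomial $\cP(t,\cdot)$ is not identically zero, so $\cP(t,z)\ne0$ almost surely. This is the required contradiction, and Eq.~(\ref{eq:lower}) is proved.

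\subsection{Completion of the proofs}

Since $\eta$ is arbitrarily small, Eqs.~(\ref{eq:upper}) and (\ref{eq:lower}) give the convergence in probability in Theorem~\ref{t:main}(b), for both $|S_n|$ and $|S_nv|$. The matrix $K_n$ is a fixed linear function of $S_n$ and has norm at least one, so $|S_n|\ge c$. By Eq.~(\ref{eq:upper}), $\Pb(\ln|S_n|>(\kappa+1+x)\ln n)\le Cn^{-px}$ for $x\ge0$. All moments of $\ln|S_n|/\ln n$ are therefore bounded, and the convergence holds in every $L^r$.

If $h=0$, then $\Theta_n=\theta_n^{\nu/2}n^\kappa$, where $\theta_n$ tends to zero as slowly as we wish. Equation (\ref{eq:lower}) then says that $n^\kappa/|S_n|$ is tight. With Eq.~(\ref{eq:upper}), this gives the tightness in Theorem~\ref{t:light} and $\E|S_n|^2\asymp n^{2\kappa}$. Finally,
\[
\big|(\E\,A\otimes A)^n\big|=|\E\,S_n\otimes S_n|\asymp\E|S_n|^2,
\]
because $|S|^2=|S\otimes S|$ is also a linear function of $S\otimes S$. The assertion on Jordan blocks follows.\hfill$\square$

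\section{Application to the Ising chain in a random field}
\label{sec:isi}

Consider the transfer matrix
\begin{equation}
A=\begin{pmatrix}1&b\varepsilon\\ \varepsilon x&x\end{pmatrix}
=\begin{pmatrix}1&0\\0&x\end{pmatrix}\begin{pmatrix}1&b\varepsilon\\ \varepsilon&1\end{pmatrix}. \label{eq:ising}
\end{equation}
For $b=1$ it is the matrix of the random field Ising chain, which is expanded in powers of $\varepsilon$ in~\cite{BLL}. We also allow $b$ to be a symmetric sign independent of $x$. Let $x$ take values in a compact subset of $(0,\infty)$, with $\E\ln x<0$ and $\E x^\alpha=1$ for some $\alpha>0$.

The expansion up to order $2r$, $r\ge1$, is itself a random matrix product. Treat $\varepsilon$ as a formal variable with $\varepsilon^{2r+1}=0$, and let $A$ act on pairs made of an even and an odd polynomial. This space has dimension $2r+1$. The second factor in Eq.~(\ref{eq:ising}) is unipotent. Since $x$ is not constant, $G$ contains all $\operatorname{diag}(1,t)$ with $t\ne0$, and these matrices form $L$.

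The leading blocks are trivial, so the product is critical. The other blocks have $\Lambda_V(s)=\ln\E x^s$, and they are heavy exactly when $\alpha\le2$. The algebra $\cB$ consists of the even polynomials. Both $\cN$ and $e\cA\bar e\cA e$ equal $\varepsilon^2\cB$, so a word with a nonzero ideal has at most $r$ letters. The excursions are $w_{[1,1]}=0$ and $w_{[1,l]}=\varepsilon^2b_lx_{l-1}\cdots x_1$ for $l\ge2$. For $\alpha>1$ they give
\[
D=\varepsilon^2\,\E b\,\frac{\E x}{1-\E x}.
\]
When $b=1$, the drift is thus the second order term of the growth rate quoted in~\cite{BLL}. Equation (\ref{eq:kappa}) yields
\begin{equation}
\kappa=r\max(1,1/\alpha)\quad\text{for }b=1,\qquad
\kappa=r\max(1/2,1/\alpha)\quad\text{for symmetric }b. \label{eq:isik}
\end{equation}

For $r=1$ and $b=1$ this is the exponent of Kesten, Kozlov and Spitzer~\cite{KKS}, which provides a check. Heuristically, all orders of the expansion become comparable at the length $n$ given by $1/n=\varepsilon^{2\min(1,\alpha)}$. This agrees with the Derrida--Hilhorst order of the growth rate~\cite{DH}.

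For $r=1$ and symmetric $b$, a two-valued $x$ realizes any $\alpha\in(0,2]$. Every $\kappa\ge1/2$ is therefore attained by a law on four $3\times3$ matrices. The identity matrix has $\kappa=0$, so the set of possible exponents is exactly $\{0\}\cup[1/2,\infty)$.

\section{Discussion}
\label{sec:dis}

Under the moment condition (\ref{eq:mom}), an invertible random product either has fluctuations of order at least $\sqrt n$ in $\ln|S_n|$, or follows a power law with the exponent (\ref{eq:kappa}). The slower blocks, which have no influence on $\lambda$, can determine $\kappa$.

This also tells us how the computation of~\cite{BLL} changes in the critical case. With absolute values inside the logarithms, the generating functions of that paper telescope:
\[
f_0(\mathbf z)+\dots+f_{n-1}(\mathbf z)=\E\ln|\mathbf z\cdot S_nv|-\ln|\mathbf z\cdot v|,
\]
where $v$ is the initial vector. Averaged over uniform directions of $\mathbf z$ and $v$, the right side is $\E\ln|S_n|+O(1)$. Undoing the normalization, Theorem~\ref{t:main} evaluates it as $n\lambda+\kappa\ln n+o(\ln n)$.

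The second moment in (\ref{eq:mom}) cannot be replaced by a smaller one. A unipotent $2\times2$ matrix whose corner entry is symmetric stable of index $\gamma<2$ has exponent $1/\gamma$, although it has no heavy block.

Some questions remain. In the presence of heavy blocks we have not determined the factor $n^{o(1)}$ or a limit law. The convergence proved here is in probability and in moments, and the almost sure upper limit is a separate matter. Finally, invertibility is used in the group decomposition and in the planting argument, so singular factors are not covered.

\end{document}
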